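# Multi-Turn Consensus Sampling via Audited Leaders: Risk That Does Not Grow with the Number of Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

Some failures of a generative model, such as a secret hidden in an ordinary-looking reply, cannot be found by inspecting its output. Consensus sampling defends against them by consulting several models, an unknown majority of which are safe. It releases a response only when enough models could have produced it, and otherwise abstains. Its chance of a harmful response is then at most a factor $R$ above that of the safe models. That guarantee covers one response. Over a conversation the unsafe models gain influence at every turn, and the result can be a conversation that no safe model would produce.

We give a sampler whose factor $R$ covers the whole conversation, however long it is and however the prompts are chosen. The sampler follows one model for as long as a single majority supports everything released so far, and it audits that model with extra samples that are never released. We prove three results. The risk bound holds for arbitrary models. When the safe models nearly agree, a whole conversation costs almost the same $R$ as one response, and the abstention rate is of optimal order. When they disagree more, we determine the optimal $\log R$ up to a constant factor. It depends on their total disagreement and on the permitted abstention rate, and not on the number of turns.

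## 1 Introduction

It is often more realistic to believe that most of several independently built models are safe than to certify any one of them. Consensus sampling [7] turns this belief into a guarantee. Given $k$ models, of which an unknown $s$ are safe, it weights each response by the mean of the $s$ smallest probabilities that the models give it. For every set of harmful responses, its risk is at most $R$ times the average risk of the safe models.

The difficulty is that models are used repeatedly. Suppose two safe models answer each prompt with a fair coin, while a third answers with the next bit of a secret. Consensus sampling gives the secret bit weight $1/2$ and the other bit weight $1/4$. Each released bit therefore matches the secret with probability $2/3$. The secret leaks at a constant rate, although the safe models agree perfectly. Kalai, Kalai and Zamir [7] list this accumulation, and harms spread over several interactions, as limitations of their method.

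We ask for a sampler with three properties. (i) One factor $R$ bounds its risk for every harmful set of *conversations*, of any length. (ii) It rarely abstains when the safe models agree, whatever the others do. (iii) It answers each prompt before seeing the next, using only samples and probabilities from the models.

Earlier work leaves three gaps. First, the risk bounds of consensus sampling [7], of its predecessor for copyright protection [11], and of a later variant [9] concern a single response. Second, such bounds do not compose, even to $R^T$, because different safe models can support different turns (Section 3.1). Third, a conversation cannot be treated as one long response. Rejection sampling would have to take back replies that the user has already seen.

We propose the *audited-leader sampler*. One model, the leader, supplies the responses. It is dismissed when it proposes a continuation that no group of $s$ models supports as a whole. A model that is safe at one turn is safe at every turn, so only a few dismissals are needed. Unreleased audit samples make the cost of each dismissal independent of the length of the conversation.

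Our contributions are as follows. Write $a=k-s$ and $R_0=s/(s-a)$.

1. *One risk bound for the whole conversation.* The factor $R$ holds for all models, adaptive prompts and horizons (Theorem 4.1). To our knowledge, it is the first such guarantee for consensus sampling.
2. *The same threshold as for one response.* With $R=(1+\gamma)R_0$, the sampler abstains with probability $O((R_0/\gamma+1/\gamma^2)(1-\Delta))$, where $\Delta$ is the overlap of the safe models on whole conversations. Neither the threshold $R_0$ nor the order $1-\Delta$ can be improved. For small $\Delta$, the optimal probability of finishing is exactly $(s/k)\Delta$ (Theorem 4.4).
3. *The price of interaction.* If the safe models are within Rényi divergence $D$ and abstention $\delta$ is allowed, then for large $D$ the optimal $\ln R$ is of order $D\cdot\min\{a,\lceil \ln(1/\delta)/\ln(k/a)\rceil\}$. If their likelihood ratios are at most $L$ and abstention is forbidden, the optimal $R$ grows as $L^{a+1}$, compared with $L$ for one response (Theorem 4.5).

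## 2 Problem formulation

**Models and conversations.** Prompts and responses come from countable sets. A *transcript* is a sequence $h=(x_1,y_1,\dots,x_t,y_t)$, of length $|h|=t$. Model $i\in[k]$ answers prompt $x$ after $h$ with distribution $p_i(\cdot\mid h,x)$. An *environment*, such as a user or a tool, draws prompts from $e(\cdot\mid h)$ for $T$ turns. Model $i$ alone would produce $h$ with probability $P_i(h)$, where

$$P_i(\varnothing)=1,\qquad P_i(hxy)=P_i(h)\,e(x\mid h)\,p_i(y\mid h,x).$$

For $S\subseteq[k]$, put $P_S=|S|^{-1}\sum_{i\in S}P_i$. This is the law obtained by letting one random member of $S$ hold the entire conversation.

**A fixed safe majority.** An unknown set $\mathcal H$ of $s$ models is safe. The other $a=k-s$ are arbitrary, and $1\le a<s$. The constant $R_0=s/(s-a)$ is at most 2 when two thirds of the models are safe.

**Samplers.** As in [7], a sampler can draw from each $p_i(\cdot\mid h,x)$ and evaluate it at any response. It does not know $\mathcal H$, $e$ or $T$, and its coins are private. At each turn it releases a response or *abstains*, which ends the conversation. Let $Q(h)$ be the probability that the released transcript begins with $h$.

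The sampler is *$R$-robust* if, for all models, environments and horizons,

$$Q(h)\le R\,P_S(h)\qquad\text{for every }h\text{ and every }S\text{ with }|S|=s. \tag{1}$$

Let $U$ be any set of harmful transcripts. Summing (1) over the minimal elements of $U$ shows that the chance of ever reaching $U$ is at most $R$ times the average chance for the safe models. For a single prompt, this is the definition in [7].

**Agreement.** Let $M(h)=\min_{i\in\mathcal H}P_i(h)$. The *overlap* and the *excess at level* $L\ge1$ are

$$\Delta=\sum_{|h|=T}M(h),\qquad \eta(L)=\frac1s\sum_{i\in\mathcal H}\sum_{|h|=T}\bigl(P_i(h)-LM(h)\bigr)_+ .$$

Thus $\eta(1)=1-\Delta$. Also, $\eta(L)=0$ exactly when $P_i\le LP_j$ for all safe $i,j$. We write

$$D_\alpha=\max_{i,j\in\mathcal H}\frac1{\alpha-1}\ln\sum_{|h|=T}P_i(h)^\alpha P_j(h)^{1-\alpha}$$

for the largest Rényi divergence between safe models. All three quantities refer to the actual environment, and none depends on the unsafe models.

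**Problem statement.** Find an $R$-robust sampler whose abstention probability is as small as the agreement of the safe models permits.

## 3 Proposed method: audited leaders

### 3.1 Why consensus must span the conversation

Turn-by-turn consensus can release a conversation that is impossible for every safe model. Let $k=3$ and $\mathcal H=\{1,2\}$, and let model $i$ always answer uniformly from $\{1,2,3\}\setminus\{i\}$. When consensus sampling does not abstain, it answers uniformly from $\{1,2,3\}$. In two turns it can release $(1,2)$. Model 2 supports the first response and model 1 the second, but neither supports both. So (1) fails for every $R$.

Changing the single-turn rule does not help.

**Proposition 3.1 (Memory is necessary).** *For $k=3$ and $s=2$ there are instances with $\Delta\to1$ as $T\to\infty$ and the following property. Any $R$-robust sampler that applies the same randomized rule independently at each turn finishes with probability at most $R\exp(-2T^{1/4})$.*

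### 3.2 The audited-leader sampler

A *schedule* consists of a number of stages $N\le a+1$, caps $1=\Lambda_0\le\Lambda_1\le\dots\le\Lambda_N$, and audit counts $n_1,\dots,n_N\ge1$.

Draw a uniformly random ordering $I_1,\dots,I_k$ of the models. Set $r=1$, and set $Z_j=1$ for every $j\in[k]$. On each prompt, proceed as follows, with all probabilities conditioned on the current transcript and prompt.

1. Draw a proposal $y$ and $n_r$ audit samples, independently, from the leader $I_r$.
2. Call a response $z$ *supported* if $Z_j\,p_j(z)/p_{I_r}(z)\ge1/\Lambda_r$ for at least $s$ models $j$.
3. If all $n_r+1$ samples are supported, release $y$ and multiply every $Z_j$ by $p_j(y)/p_{I_r}(y)$.
4. Otherwise *dismiss* the leader and increase $r$ by one. Abstain if $r>N$, and otherwise return to step 1 with the same prompt.

The number $Z_j$ is the likelihood ratio of model $j$ to the successive leaders, over the whole transcript. Step 2 therefore asks one group of $s$ models to account for every turn.

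**Worked example.** The caps alone do not control the risk. Return to the two fair coins. Let the first leader be an unsafe model that emits the next secret bit with probability $1/2$ and a junk symbol otherwise. Secret bits are always supported, and junk causes dismissal. Without audits, the secret is released in full with probability

$$2^{-T}+\sum_{t=1}^T2^{-(t-1)}\cdot\tfrac12\cdot2^{-(T-t+1)}=(1+T/2)\,2^{-T}.$$

Each possible dismissal time contributes the same amount. With one audit per turn the contributions decay geometrically, and the total is at most $\tfrac32\cdot2^{-T}$.

### 3.3 A sampler for small overlap

When $\Delta$ is small and nothing else is known, a simpler rule is optimal. Put

$$F(h)=\min\Bigl\{P_{[k]}(h),\ \tfrac skR_0\min_{|S|=s}P_S(h)\Bigr\}.$$

This is a minimum of linear forms $\sum_iw_iP_i(h)$ with $w\ge0$. At $h$, the *envelope sampler* finds a minimizing $w$ by sorting. It picks model $i$ with probability $w_iP_i(h)/F(h)$ and draws $y$ from that model. It releases $y$ with probability $F(hxy)/\sum_jw_jP_j(hxy)$, and otherwise abstains. The environment's probabilities cancel in both ratios.

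## 4 Theoretical guarantees: safety, abstention, and optimality

For a schedule, and for $r\ge0$, define

$$K_r=\Lambda_r\prod_{j\le r}\Bigl(1+\frac1{n_j}\Bigr),\qquad \pi_r=\binom ar\Big/\binom kr .$$

Here $\pi_r$ is the probability that the first $r$ leaders are all unsafe. It satisfies $\pi_{r+1}\le(a/k)\pi_r\le\pi_r/2$ and $\pi_{a+1}=0$.

### 4.1 Risk does not accumulate

**Theorem 4.1 (Safety at every horizon).** *The audited-leader sampler is $R_0K_N$-robust. This remains true if each new leader is chosen by any rule depending on the transcript, the earlier leaders and an initial random seed.*

The theorem assumes no agreement among the models. It also limits what the unsafe models can communicate.

**Corollary 4.2 (Total leakage).** *Suppose the unsafe models depend on a random secret, while the safe models and the environment do not. If an $R$-robust sampler abstains with probability at most $\delta$, its transcript has at most $\log_2R+1+\delta\log_2T$ bits of mutual information with the secret.*

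The last term comes from the time at which the sampler abstains.

### 4.2 Agreement controls abstention

For $u>1$, let $\tau(u)=\inf_{1\le L<u}\,u\,\eta(L)/(u-L)$.

**Theorem 4.3 (Abstention).** *Suppose $\Lambda_r=\Lambda_{r-1}u_rv_r$ with $u_r,v_r>1$. For all unsafe models, the audited-leader sampler abstains with probability at most*

$$\pi_N+\sum_{r=1}^N(\pi_{r-1}-\pi_r)\,K_{r-1}\bigl[R_0\,\tau(u_r)+(n_r+1)\,u_r\,\tau(v_r)\bigr]. \tag{2}$$

The first term is the chance that no leader is safe. The sum bounds the chance that the first safe leader is dismissed. The next two theorems choose schedules and give lower bounds. The lower bounds hold even for samplers that know all $k$ models completely and have unlimited computation.

**Theorem 4.4 (Optimal abstention given the overlap).**

1. *For every $\gamma\in(0,1]$, one schedule is $(1+\gamma)R_0$-robust and abstains on every instance with probability at most $C(R_0/\gamma+1/\gamma^2)(1-\Delta)$. Here $C$ is an absolute constant.*
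2. *The envelope sampler is $(s/k)R_0$-robust and finishes with probability at least $(s/k)\Delta$.*
3. *Fix any finite $R$ and any $R$-robust sampler.*
   - *(a) On some instance with $T=1$ and $\Delta=1$, it abstains with probability at least $1-R/R_0$.*
   - *(b) For every $\Delta$, it abstains with probability at least $1-\Delta$ on some instance of overlap $\Delta$.*
   - *(c) For every $\Delta\le1/\binom{k-1}{s-1}$, it finishes with probability at most $(s/k)\Delta$ on some instance of overlap $\Delta$.*

For example, suppose two thirds of the models are safe and the overlap is known to be at least $\Delta$. The better of the two samplers is then 4-robust, and its odds of abstaining are $O((1-\Delta)/\Delta)$. No sampler with any finite $R$ achieves worst-case odds below $(1-\Delta)/\Delta$.

### 4.3 Interaction has a polynomial price

For a fixed prompt, a larger $R$ compensates for any positive overlap [7]. Theorem 4.4 shows that this fails for conversations. It becomes possible again when the safe models have bounded divergence. Let $N_\delta=\min\{N:\pi_N\le\delta\}$.

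**Theorem 4.5 (Optimal risk given the divergence).** *Let $D\ge0$ and $L\ge1$.*

1. *Let $\delta\in(0,1)$ and $N=N_{\delta/2}$. A schedule with one audit per attempt is $R$-robust for*
$$R=\frac{2k^3}{\delta}\bigl(64e^{4D}\bigr)^N ,$$
*and abstains with probability at most $\delta$ whenever $D_{4N+1}\le D$.*
2. *A variant with one audit per attempt is $R_0(2L)^{a+1}$-robust, and never abstains when $\eta(L)=0$.*
3. *Suppose an $R$-robust sampler abstains with probability at most $\delta\ge0$ on every instance with $\eta(L)=0$. Then for every $0\le N\le a$,*
$$R\ge(1-\delta/\pi_N)\,(L/k)^{N+1}.$$

*Consequently, for $0<\delta\le1/2$ and $D\ge3\ln(k/\delta)$, the smallest achievable $\ln R$ under the assumption of part 1 is*

$$\Theta(N_\delta D)=\Theta\Bigl(D\cdot\min\Bigl\{a,\Bigl\lceil\frac{\ln(1/\delta)}{\ln(k/a)}\Bigr\rceil\Bigr\}\Bigr).$$

With $\delta=0$ and $N=a$, parts 2 and 3 determine the exponent of $L$ exactly: it is $a+1$. For one response, $R_0L$ suffices (Appendix B). Interaction thus lets each unsafe model extract one further factor of order $L$, regardless of the length of the conversation.

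A bound $D$ on the pairwise KL divergences also gives a factor $R$ that depends only on $k$, $D$ and $\delta$, although a much larger one (Appendix E).

## 5 Discussion and conclusion

The risk of repeated consensus sampling need not grow with the number of turns. What must be paid for is disagreement among the safe models. If they disagree substantially at every turn, then $D$ grows with $T$, and our bound on $\ln R$ grows with it. A turn may also be a token or a tool call, so the results apply to streamed responses and to agents.

As in [7], each model is a fixed family of distributions whose probabilities are evaluated correctly. The constant $C$ is large and has not been optimized. We do not know whether the factor $R_0$ in the abstention bound of Theorem 4.4, or the term $\delta\log_2T$ in Corollary 4.2, can be removed.

## Appendix roadmap

Appendix A discusses related work, and Appendix B gives two elementary facts. Appendices C and D prove the safety and abstention theorems. Appendix E derives the remaining upper bounds, and Appendix F proves the lower bounds.

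## A Extended related work and novelty boundary

**Aggregating generative models.** Vyas, Kakade and Barak [11] use likelihood comparisons and rejection sampling to stay close to an unknown safe model. Kalai, Kalai and Zamir [7] introduce the model studied here, the notions of robustness and overlap, and a pointwise-median construction. They prove optimality and a leakage bound for one response. Part 3(a) of Theorem 4.4 is an instance of their tradeoff, and Corollary 4.2 extends their leakage bound. Reliable consensus sampling [9] also states its risk bound per response. CP-Fuse [1] balances the running likelihoods of two models during decoding, in a setting without adversarial models.

**Fixed identities.** Byzantine optimization uses the history of each worker [2, 8]. In federated conformal prediction, Dubey, Guha and Huo [5] hold one candidate honest group fixed across phases instead of bounding each phase separately. We use that device for transcript likelihoods. Replacing a suspected leader is standard in Byzantine agreement [3].

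**Paying only for failures.** The sparse vector technique [6] and target charging [4] make a privacy cost depend on the number of exceptional answers rather than the number of queries. Privacy filters [10] stop when a running budget is spent. Our audits and caps play analogous roles.

The sampler, its abstention analysis and the multi-turn lower bounds are the contributions of this paper.

## B Two elementary facts

Let $m(h)$ be the $s$th largest of $P_1(h),\dots,P_k(h)$.

**Lemma B.1.** *We have $M\le m\le(k/s)P_{[k]}$. For every $S$ with $|S|=s$ and every $c\ge0$,*

$$(m(h)-c)_+\le R_0\cdot\frac1s\sum_{i\in S}(P_i(h)-c)_+ .$$

*In particular, $m\le R_0P_S$.*

*Proof.* The $s$ safe models have $P_i\ge M$, so $m\ge M$. At least $s$ models have $P_i\ge m$, which gives $kP_{[k]}\ge sm$. At least $s-a$ of these lie in $S$, so the displayed sum is at least $(s-a)(m-c)_+$. ∎

For one fixed prompt, sampling in proportion to $m$ is therefore $(R_0/\Delta)$-robust. If $\eta(L)=0$, then $\Delta\ge1/L$. This gives the one-response factor $R_0L$ quoted in Section 4.3.

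A *leaf* is a transcript of length $T$. For $i\in\mathcal H$ and $L\ge1$, put $G_{i,L}=(P_i-LM)_+$. Write $\omega\succeq hx$ if the leaf $\omega$ begins with $h$ followed by the prompt $x$.

**Lemma B.2.** *For $|h|<T$,*

$$e(x\mid h)\,G_{i,L}(h)\le\sum_{\omega\succeq hx}G_{i,L}(\omega).$$

*Hence, for $|h|\le T$, the value $G_{i,L}(h)$ is at most the sum of $G_{i,L}$ over the leaves extending $h$.*

*Proof.* We have $\sum_yP_i(hxy)=e(x\mid h)P_i(h)$. A sum of minima is at most the minimum of the sums, so $\sum_yM(hxy)\le e(x\mid h)M(h)$. Therefore $e(x\mid h)G_{i,L}(h)\le\sum_yG_{i,L}(hxy)$. Iterate down to the leaves. ∎

## C Proofs of safety and leakage

Condition on the random ordering or seed. For a run that has released $h$, let $W$ be the product over its turns of $e(x_t\mid\cdot)\,p_{\text{leader}}(y_t\mid\cdot)$, using the leader that released $y_t$. Then $Z_j=P_j(h)/W$. So $z$ is supported at stage $r$ exactly when

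$$W\,e(x\mid h)\,p_{\text{leader}}(z\mid h,x)\le\Lambda_r\,m(hxz). \tag{3}$$

**Lemma C.1 (Cost of dismissals).** *For every $h$, $Q(h)\le K_N\,m(h)$. Moreover, for each $r\le N$ there are numbers $\sigma_r(h,x)\ge0$ such that*

$$\Pr[\text{stage }r\text{ begins at }(h,x)]\le K_{r-1}\,m(h)\,e(x\mid h)\,\sigma_r(h,x), \tag{4}$$

$$\sum_{(h,x):\ \omega\succeq hx}\sigma_r(h,x)\le1\quad\text{for every leaf }\omega. \tag{5}$$

*Proof.* Fix a leaf $\omega$. A run that follows $\omega$ is described by its *record*, the sequence of outcomes "release" or "dismiss" of its attempts. The record determines the current prefix, stage, leader and $W$. It therefore also determines the probability $\rho$ that one sample from the current leader is unsupported.

Consider an attempt at stage $j$, and put $n=n_j$. Let $y$ be the next response of $\omega$. If $y$ is supported, the sampler releases it with probability $p_{\text{leader}}(y)(1-\rho)^n$. The sampler dismisses the leader with probability

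$$1-(1-\rho)^{n+1}\le\Bigl(1+\frac1n\Bigr)\bigl(1-(1-\rho)^n\bigr). \tag{6}$$

This inequality holds because, for $b\in[0,1]$, the quantity $(1-b^n)/n$ equals $1-b$ times the average of $1,b,\dots,b^{n-1}$. That average is nonincreasing in $n$.

Now define a *shadow process* that moves along $\omega$ using the audits alone. At each attempt it records "release" with probability $(1-\rho)^n$ and "dismiss" otherwise. It updates its state as the sampler would. It stops if the stages run out, or if it would release a response that is unsupported or has leader probability zero.

Multiply the probabilities along a record with $d$ dismissals that ends in a release. By (6), the sampler produces that record, with the corresponding prefix of $\omega$, with probability at most

$$W\cdot\prod_{j\le d}\Bigl(1+\frac1{n_j}\Bigr)\cdot\Pr_{\text{shadow}}[\text{record}]. \tag{7}$$

If the record ends in a dismissal at $(h,x)$, the same bound holds with one further factor $e(x\mid h)$.

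For the first claim, take a nonempty $h$ and any $\omega$ extending it. The records that end by releasing the last response of $h$ are disjoint events of the shadow process. Each has $d<N$, and each has $W\le\Lambda_Nm(h)$ by (3). Summing (7) gives $Q(h)\le K_Nm(h)$. The case $h=\varnothing$ is trivial.

For the second claim, let $\sigma_r(h,x)$ be the shadow probability that stage $r$ begins at $(h,x)$. Stage 1 begins at the first prompt. This probability depends on $\omega$ only through $(h,x)$. A stage begins at most once, which gives (5).

When stage $r$ begins, there have been $r-1$ dismissals. Either $h$ is empty or its last response was released at an earlier stage, so $W\le\Lambda_{r-1}m(h)$. Summing over records gives (4). ∎

**Proof of Theorem 4.1.** By Lemmas C.1 and B.1, $Q\le K_Nm\le R_0K_NP_S$ for each seed. Average over the seed. ∎

**Proof of Corollary 4.2.** Let $\xi$ be the secret, $O$ the released transcript and $J=|O|$. The function $\nu(h)=\Pr[J=|h|]\,P_{\mathcal H}(h)$ is a probability distribution that does not depend on the value of $\xi$. By (1),

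$$I(\xi;O)\le\mathbb E\log_2\frac{\Pr[O\mid\xi]}{\nu(O)}\le\log_2R+\operatorname{Ent}(J).$$

The length $J$ equals $T$ with probability at least $1-\delta$, and otherwise takes one of $T$ values. Its entropy is thus at most $1+\delta\log_2T$. ∎

## D Proof of the abstention bound

**Proof of Theorem 4.3.** Condition on an ordering whose first safe model is $i=I_r$, with $r\le N$. The sampler can abstain only if stage $r$ begins and $i$ is later dismissed. Call the starting point $(h,x)$ of stage $r$ *good* if $m(h)\le u_rM(h)$.

*Step 1: the start is unlikely to be bad.* Fix $1\le L<u_r$. At a bad start, $LM<(L/u_r)m$. Lemma B.1 with $c=LM(h)$ then gives

$$m(h)\le\frac{u_r}{u_r-L}\bigl(m(h)-LM(h)\bigr)_+\le\frac{u_r}{u_r-L}\cdot\frac{R_0}{s}\sum_{j\in\mathcal H}G_{j,L}(h).$$

By Lemma B.2 and (5), for each safe $j$,

$$\sum_{(h,x)}\sigma_r(h,x)\,e(x\mid h)\,G_{j,L}(h)\le\sum_\omega G_{j,L}(\omega).$$

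Insert both bounds in (4) and take the infimum over $L$. A bad start has probability at most $K_{r-1}R_0\tau(u_r)$.

*Step 2: after a good start, an unsupported sample implies disagreement among safe models.* At a good start, $0<W\le\Lambda_{r-1}m(h)\le\Lambda_{r-1}u_rP_i(h)$. The ratio $W/P_i$ stays constant while $i$ leads. By (3), a sample extending the transcript to $h'$ is unsupported only if

$$P_i(h')>v_r\,m(h')\ge v_r\,M(h').$$

For any $1\le L<v_r$, this implies

$$P_i(h')\le\frac{v_r}{v_r-L}\,G_{i,L}(h'). \tag{8}$$

*Step 3: audits multiply the dismissal probability by at most $n_r+1$.* Condition on a good start $(h,x)$ and on its value of $W$. Compare stage $r$ with model $i$ running alone from $(h,x)$.

Stage $r$ reaches any later prompt with probability at most the probability that model $i$ reaches it through supported responses. At that prompt the leader is dismissed with probability at most $(n_r+1)\rho$. Summing over prompts, the dismissal probability is at most $n_r+1$ times the probability that model $i$ ever produces an unsupported response.

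Among the transcripts at which this first happens, none extends another. By (8) and Lemma B.2, the conditional dismissal probability is therefore at most

$$(n_r+1)\,\frac{v_r}{v_r-L}\cdot\frac{\sum_{\omega\succeq hx}G_{i,L}(\omega)}{P_i(h)\,e(x\mid h)} .$$

This bound does not depend on $W$. By (4), the good start $(h,x)$ has probability at most $K_{r-1}u_rP_i(h)\,e(x\mid h)\,\sigma_r(h,x)$. Multiply the two bounds, sum over $(h,x)$, and use (5). A good start followed by dismissal has probability at most

$$K_{r-1}(n_r+1)\,u_r\,\frac{v_r}{v_r-L}\sum_\omega G_{i,L}(\omega).$$

*Step 4: average over the ordering.* No leader among the first $N$ is safe with probability $\pi_N$. The first safe model has position $r$ with probability $\pi_{r-1}-\pi_r$. Given its position, it is uniform on $\mathcal H$, so averaging replaces $\sum_\omega G_{i,L}(\omega)$ by $\eta(L)$. Taking the infimum over $L$ gives (2). ∎

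## E Proofs of the remaining upper bounds

**Theorem 4.4, part 1.** Take $N=a+1$ and

$$\varepsilon_r=\frac{\gamma}{6r(r+1)},\qquad u_r=v_r=1+\varepsilon_r,\qquad n_r=\lceil1/\varepsilon_r\rceil .$$

Then $K_N\le\exp(3\sum_r\varepsilon_r)\le e^{\gamma/2}\le1+\gamma$, and Theorem 4.1 gives the robustness claim.

Choosing $L=1$ gives $\tau(1+\varepsilon_r)\le2(1-\Delta)/\varepsilon_r$. Since $\varepsilon_r\le1/12$, we also have $(n_r+1)u_r\le2/\varepsilon_r$. With $\pi_N=0$ and $\pi_{r-1}\le2^{1-r}$, the bound (2) is at most

$$(1-\Delta)\sum_{r\ge1}2^{1-r}\Bigl(\frac{4R_0}{\varepsilon_r}+\frac8{\varepsilon_r^2}\Bigr)\le C\Bigl(\frac{R_0}\gamma+\frac1{\gamma^2}\Bigr)(1-\Delta).\qquad∎$$

**Theorem 4.4, part 2.** We have $F(\varnothing)=1$, because $s^2\ge(s+a)(s-a)$. The release probability is at most 1, since $F$ is a minimum that includes the chosen linear form. If $Q(h)=F(h)$, then

$$Q(hxy)=F(h)\cdot\frac{\sum_iw_iP_i(hxy)}{F(h)}\cdot\frac{F(hxy)}{\sum_iw_iP_i(hxy)}=F(hxy).$$

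Thus $Q=F\le(s/k)R_0P_S$ for every $S$. Lemma B.1 gives $F\ge(s/k)m\ge(s/k)M$. Summing over the leaves completes the proof. ∎

**Theorem 4.5, part 1.** Take $n_r=1$ and $u_r=v_r=2\lambda$, where $\lambda\ge1$ is defined by

$$\lambda^{2N}=2k^2\,8^Ne^{4ND}/\delta .$$

Then $K_r=(8\lambda^2)^r$. Since $R_0\le k$, the factor $R_0K_N$ is at most the stated $R$.

For safe $i,j$, Markov's inequality applied to $(P_i/P_j)^{4N}$ gives $P_i[P_i>\lambda P_j]\le(e^D/\lambda)^{4N}$. A union bound over $j$ gives $\eta(\lambda)\le k(e^D/\lambda)^{4N}$. Also $\tau(2\lambda)\le2\eta(\lambda)$. The sum in (2) is therefore at most

$$(8\lambda^2)^{N-1}\cdot2(R_0+4\lambda)\,\eta(\lambda)\le k^2(8\lambda^2)^N(e^D/\lambda)^{4N}=\delta/2 .$$

Finally, $\pi_N\le\delta/2$. ∎

**Theorem 4.5, part 2.** Take $N=a+1$, $\Lambda_r=L^r$ and $n_r=1$. At the start of each stage, choose as leader an undismissed model with the largest $Z_j$. Theorem 4.1 gives $R=R_0(2L)^{a+1}$.

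When stage $r$ starts at $h$, at most $a<s$ models have been dismissed. The new leader $i$ therefore has $P_i(h)\ge m(h)$. Hence $W/P_i\le L^{r-1}$ throughout the stage.

If $\eta(L)=0$, Lemma B.2 gives $P_i\le LM\le Lm$ on every transcript, for every safe $i$. By (3), a safe leader is never dismissed. Any $a+1$ distinct models include a safe one, so the sampler never abstains. ∎

**Bounded KL divergence.** Suppose $\mathrm{KL}(P_i\|P_j)\le D$ for all safe $i,j$. Since $\mathbb E_{P_i}(\ln(P_j/P_i))_+\le1$, we have $\mathbb E_{P_i}(\ln(P_i/P_j))_+\le D+1$. Markov's inequality gives $\eta(L)\le k(D+1)/\ln L$ for $L>1$. So $\tau(u)\to0$ at a rate depending only on $k$ and $D$.

Take $N=N_{\delta/2}$ and $n_r=1$. Choose $u_1,v_1,u_2,v_2,\dots$ in that order, each large enough that its term in (2), including the factor $K_{r-1}$, is at most $\delta/4$. The abstention probability is then at most $\delta$, and the schedule does not depend on $T$.

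## F Proofs of the lower bounds

**Proof of Proposition 3.1.** Let $T\ge7$ and $\theta=T^{-3/4}\le1/4$. At every turn, models 1 and 2 toss coins with biases $\frac12+\theta$ and $\frac12-\theta$. Model 3 emits a third symbol. The coins have KL divergence at most $16\theta^2$, so Pinsker's inequality gives $\Delta\ge1-\theta\sqrt{8T}\to1$.

Let $q(y)$ be the probability that the rule releases $y$ at a turn. By (1) with $S=\{1,2\}$, it never releases the third symbol. Apply (1) to the two constant bit strings, with $S=\{1,3\}$ and $S=\{2,3\}$. This gives $q(y)\le R^{1/T}(\frac12-\theta)$ for both bits. The sampler finishes with probability at most $R(1-2\theta)^T\le R\exp(-2T^{1/4})$. ∎

In the remaining constructions, a prompt names $k$ distributions, and model $i$ answers from the $i$th. The models are thus fixed and may be known to the sampler. Only the environment depends on $\mathcal H$.

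On a *null* prompt, every model answers $0$. On a *conflict* prompt, model $i$ answers $i$. Every response to a conflict prompt has probability zero under at least $k-1\ge s$ models, so a robust sampler must abstain there.

**Proof of Theorem 4.4, part 3.**

(a) Let the safe models answer $1$ and the others answer $0$. By (1) with $S=\mathcal H$, only $1$ can be released. Taking $S$ to contain all the unsafe models shows that it is released with probability at most $R(s-a)/s$.

(b) Send a null prompt with probability $\Delta$, and a conflict prompt otherwise.

(c) Put $\beta=\Delta\binom{k-1}{s-1}$. With probability $1-\beta$, send a conflict prompt. Otherwise, let model $i$ answer with a uniformly random $s$-subset containing $i$. The second prompt is null if the response is $\mathcal H$, and a conflict prompt otherwise.

The overlap is $\beta/\binom{k-1}{s-1}=\Delta$. The first response does not depend on $\mathcal H$. For uniformly random $\mathcal H$, the sampler therefore finishes with probability at most $\beta/\binom ks=(s/k)\Delta$. Some fixed $\mathcal H$ does at least as badly. ∎

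**Proof of Theorem 4.5, part 3.** For a pool $G\subseteq[k]$, define a *split* prompt. A model $i\in G$ answers $i$ with probability $L/(L+|G|-1)$, and each other element of $G$ with probability $1/(L+|G|-1)$. Models outside $G$ answer $0$.

The conversation has $N+1$ turns and starts with $G=[k]$. In each of the first $N$ turns, the environment sends the split prompt for $G$. If the response is an unsafe index in $G$, that index is removed from $G$ and the process continues. After any other response, all remaining prompts are null. If the process continues through $N$ turns, the last prompt is the split prompt for the pool $\mathcal H$.

The safe models have equal likelihoods until a safe index is released. At that point their ratios are at most $L$, and only null prompts follow. So $\eta(L)=0$. A response to a split prompt from outside its pool has probability zero under every safe model, so the sampler never releases one.

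Draw $\mathcal H$ uniformly. Let $j_1,\dots,j_N$ be the responses that the sampler would give, with the same coins, if every released index were removed and the process always continued. If it abstains or leaves the pool, complete the sequence with arbitrary distinct indices. This sequence is independent of $\mathcal H$, so all its entries are unsafe with probability $\pi_N$.

Thus, with probability at least $\pi_N-\delta$, the real conversation consists of $N$ distinct unsafe indices followed by a safe index $j$. For each $\mathcal H$, the number of such transcripts is

$$s\cdot a(a-1)\cdots(a-N+1)\le\pi_N\,k^{N+1}.$$

Each has probability zero under the unsafe models, and probability at most $L^{-(N+1)}$ under every safe model other than $j$. Apply (1) with a set $S$ that omits $j$ to obtain

$$\pi_N-\delta\le R\,\pi_N\,(k/L)^{N+1}.\qquad∎$$

**The final claim of Theorem 4.5.** Since $\pi_{r+1}\le\pi_r/2$, we have $N_{\delta/2}\le N_\delta+1\le2N_\delta$. Part 1 then gives $\ln R=O(N_\delta D)$.

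For the lower bound, take $L=e^D$, so that $\eta(L)=0$ implies $D_\alpha\le D$ for every $\alpha>1$. Let $N$ be the largest integer with $\pi_N\ge2\delta$. Then $N\le a$ and $N_\delta\le N+2\le2(N+1)$. Part 3 gives

$$\ln R\ge\tfrac12N_\delta(D-\ln k)-\ln2=\Omega(N_\delta D).$$

It remains to estimate $N_\delta$. We have $\pi_{a+1}=0$ and $\pi_r\le(a/k)^r$. For $r\le a/2+1$, we also have $\pi_r\ge(a/2k)^r\ge(a/k)^{2r}$. Hence $N_\delta=\Theta(\min\{a,\lceil\ln(1/\delta)/\ln(k/a)\rceil\})$. ∎
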